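# The Price of Damping: Tight Bounds for Two-Sided GPTQ Beyond One Kronecker Product

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the Kronecker structure behind FastKron survives when its Hessian $A\otimes B$ is damped to $A\otimes B+\lambda I$. FastKron has cubic cost because its error feedback matrix is one Kronecker product. A feedback matrix with $r$ Kronecker terms can be run at $r$ times that cost. We give unconditional upper and lower bounds on the number of terms needed to approach the distortion of GPTQ on the damped Hessian. They match up to a constant in the exponent.

Let $\kappa=\lVert A\rVert\lVert B\rVert/\lambda$. In the worst case, one term loses a factor $\Theta(\sqrt\kappa)$. A constant factor takes $\kappa^{\Theta(1/\log\log\kappa)}$ terms. A factor $1+\varepsilon$ with $\varepsilon\le1/\kappa$ takes $\exp\Theta\big(\sqrt{\log\kappa\,\log(1/\varepsilon)}\big)$ terms. The upper bound is constructive. For $n\times n$ weights, polynomial $\kappa$ and fixed $\varepsilon$, it lowers the total cost from $O(n^4)$ to $n^{3+o(1)}$. For polynomially small $\varepsilon$, as many as $\Omega(n/\log n)$ terms can be necessary.

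## 1 Introduction

Suppose that a trained weight matrix $W\in\mathbb R^{m\times n}$ is to be replaced by an integer matrix $V$. The distortion is $\lVert\operatorname{vec}(V-W)\rVert_H^2$ for a positive definite Hessian $H$. GPTQ (Frantar et al., 2023) rounds the entries in order and passes each rounding error on to later entries. The coefficients of this error feedback form a triangular factor of $H^{-1}$.

Standard GPTQ takes $H=A\otimes I$. BoA (Kim et al., 2025) and YAQA (Tseng et al., 2026) allow $H=A\otimes B$, at quartic cost. FastKron (Birnick and Saab, 2026a) and GPTQ-2D (Chen et al., 2026) reduce this cost to $O(mn(m+n))$. Both rely on the fact that the triangular factor of a Kronecker product is a Kronecker product.

Damping already breaks this fact. GPTQ routinely adds $\lambda\lVert V-W\rVert_F^2$ to its objective. In the one-sided case this is free, since $A\otimes I+\lambda I=(A+\lambda I)\otimes I$. In the two-sided case it gives
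$$H=A\otimes B+\lambda I ,$$
which is in general not a Kronecker product. Birnick and Saab regularize the two factors separately, which changes the objective. Linear systems in $H$ can still be solved in cubic time, so one might expect rounding to remain just as easy.

**Contributions.** Assume $\lVert A\rVert\lVert B\rVert\le\kappa\lambda$ with $\kappa\ge8$. Let $r(\kappa,C)$ be the least number of Kronecker terms in the feedback matrix that suffices, for all such $H$ of all sizes, to come within a factor $C$ of the distortion of GPTQ. Section 2.1 gives the precise definition. Put
$$
\Psi=\begin{cases}
\dfrac{\log\kappa}{\log\big(1+\sqrt{\log\kappa/\log(1/\varepsilon)}\big)}&\text{if }C=1+\varepsilon,\ 0<\varepsilon\le\frac18,\\[3ex]
\dfrac{\log\kappa}{\log(C\log\kappa)}&\text{if }C\ge2.
\end{cases}
$$
Our main result is
$$\tfrac14\,2^{\Psi/215}\ \le\ r(\kappa,C)\ \le\ e^{O(\Psi)}. \tag{1}$$
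The remaining values of $C>1$ are covered by monotonicity.

1. We prove the upper bound by an algorithm whose total cost, including factorization, is $e^{O(\Psi)}$ times cubic (Theorem 2.3). It also handles general sums of two positive definite Kronecker products.
2. We construct explicit Hessians that give the lower bound (Theorem 3.1). For FastKron itself, with the best possible factors, the worst-case loss is $\Theta(\sqrt\kappa)$ (Proposition 2.1).
3. We show that applying the feedback to polynomial accuracy is as hard as clique detection, however the feedback is represented (Theorem 3.3). The bounds (1) do not depend on this reduction.

*Related work.* Chee et al. (2023) defined rounding with general linear feedback and proved that GPTQ/LDLQ is optimal in this class. Birnick and Saab (2026b) quantify the penalty for replacing a Hessian by a single Kronecker product. Separate damping of the factors goes back to Martens and Grosse (2015), and cubic solvers for two-term systems to Bartels and Stewart (1972).

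The closest approximation results concern the *inverse* of a Kronecker sum. It needs only polynomially many terms in $\log\kappa$ and $\log(1/\varepsilon)$ (Grasedyck, 2004; Braess and Hackbusch, 2005). By (1), the triangular factor needs far more. Canuto et al. (2014) study the decay of its entries in the banded case. We know of no earlier tight bounds on its approximate Kronecker rank.

Our upper bound uses the Taylor and Neumann expansions developed for parametric elliptic equations (Cohen et al., 2011; Bachmayr and Cohen, 2017). Our lower bound uses a resistor network switched by input bits, a device familiar from span programs (Belovs and Reichardt, 2012).

## 2 Rounding with a Damped Hessian

### 2.1 Notation and Conventions

The matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times m}$ are positive semidefinite, and we rescale so that $\lambda=1$. Vectorization and rounding are in column-major order. Logarithms are natural, and we abbreviate $R=\log\kappa$ and $b=\log(1/\varepsilon)$. Costs count exact arithmetic operations, with a symmetric eigendecomposition charged as cubic.

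For positive definite $M$, let $\lVert x\rVert_M=\lVert M^{1/2}x\rVert_2$. Let $L(M)$ be the unit lower-triangular factor in the LDL decomposition of $M^{-1}$. Then $L(M)^TML(M)$ is diagonal. We call its entries $d_i(M)$ the *pivots* and write $\tau(M)$ for their sum. Column $i$ of $L(M)$ is $M$-orthogonal to $\mathcal T_i=\operatorname{span}(e_k:k>i)$, so
$$\lVert x\rVert_M^2=d_i(M)+\lVert x-L(M)e_i\rVert_M^2\qquad\text{for all }x\in e_i+\mathcal T_i. \tag{2}$$

A *feedback matrix* is any unit lower-triangular $F\in\mathbb R^{mn\times mn}$. Rounding with $F$ starts from $w=\operatorname{vec}(W)$. For $i=1,\dots,mn$, it sets $\Delta_i=\operatorname{round}(w_i)-w_i$ and adds $\Delta_iFe_i$ to $w$. Hence $\operatorname{vec}(V-W)=F\Delta$. GPTQ is the choice $F=L(H)$. Define
$$\mathcal D(F)=\operatorname{tr}(F^THF),\qquad \operatorname{loss}(F)=\mathcal D(F)/\tau(H)\ge1 .$$
As in Chee et al. (2023), $\mathcal D(F)$ governs the distortion in three ways.

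- If $W$ is uniform modulo 1, then $\Delta$ is uniform on a unit cube. The expected distortion is $\mathcal D(F)/12$.
- Every $\Delta\in(-\frac12,\frac12)^{mn}$ occurs, namely for $w=-F\Delta$. Averaging over signs shows that the worst-case distortion is at least $\mathcal D(F)/4$. For GPTQ it equals $\tau(H)/4$.
- With unbiased stochastic rounding, the $\Delta_i$ are martingale differences of variance at most $1/4$. The expected distortion is then at most $\mathcal D(F)/4$ for every $W$.

The *Kronecker rank* of $F$ is the least $r$ with $F=\sum_{k=1}^rX_k\otimes Y_k$, where $X_k\in\mathbb R^{n\times n}$ and $Y_k\in\mathbb R^{m\times m}$. Thus $r(\kappa,C)$ is the least rank that always permits $\operatorname{loss}(F)\le C$.

We write $F_1,\dots,F_n$ for the $m\times m$ diagonal blocks of $F$. They span a space of dimension at most $r$. Algorithm 1 rounds with $F$ at cost $O(r\,mn(m+n))$.

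> **Algorithm 1** Rounding with $r$ Kronecker terms
>
> **Input:** $W$ and $F=\sum_{k=1}^rX_k\otimes Y_k$
>
> **for** $j=1$ **to** $n$:
> 1. $F_j\gets\sum_k(X_k)_{j,j}Y_k$
> 2. Round $W_{:,j}$ with feedback $F_j$, giving errors $\Delta\in\mathbb R^m$
> 3. $y_k\gets Y_k\Delta$ for all $k$
> 4. $W_{:,j'}\gets W_{:,j'}+\sum_k(X_k)_{j',j}\,y_k$ for all $j'>j$
>
> **Output:** $W$

### 2.2 One Term: FastKron

FastKron has a feedback matrix of Kronecker rank one, whichever factors it is given. The following proposition, proved in Appendix A, shows what the best factors achieve.

**Proposition 2.1.** *Damping the two factors separately achieves loss at most $\sqrt{1+\kappa}$. For some $H$, every feedback matrix of Kronecker rank one has loss at least $\sqrt\kappa/8$.*

### 2.3 Exact Feedback: One Hessian per Column

Write $B=\sum_\beta\beta P_\beta$ with spectral projections $P_\beta$, so that $H=\sum_\beta(\beta A+I)\otimes P_\beta$. Define
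$$f_j(\beta)=d_j(\beta A+I),\qquad S_j=f_j(B),\qquad \mathcal X=\sum_\beta L(\beta A+I)\otimes P_\beta .$$

**Lemma 2.2.** *We have $L(H)=\mathcal X\cdot\operatorname{diag}(L(S_1),\dots,L(S_n))$, and the pivots of $H$ are those of $S_1,\dots,S_n$. Every feedback matrix satisfies*
$$\lVert F(e_j\otimes e_i)\rVert_H^2\ \ge\ \lVert F_je_i\rVert_{S_j}^2\ \ge\ d_i(S_j).$$

*Proof.* The matrix $\mathcal X$ is block lower-triangular with identity diagonal blocks, and $\mathcal X^TH\mathcal X=\operatorname{diag}(S_1,\dots,S_n)$. This gives the first two claims. The last follows because $\mathcal X^{-1}F$ has the same diagonal blocks as $F$. ∎

Without damping, all $S_j$ would be multiples of $B$, and one factorization would serve every column. With damping, each column has its own Hessian. Factoring all the matrices in Lemma 2.2 costs $O(mn(m^2+n^2))$, which is quartic.

### 2.4 Shared Expansions: Near-Cubic Total Work

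The columns can still share most of this work. Each $\log f_j$ is a monotone Lipschitz function of $\log(1+\beta)$. The columns therefore fall into $e^{O(R/\log w)}$ classes within which the $S_j$ agree up to a factor $w$.

Within a class, we expand $L(S_j)$ as a polynomial in the Taylor coefficients of $f_j$. The matrix coefficients of this polynomial do not depend on $j$, and $e^{O(w\sqrt{Rb})}$ of them suffice. Balancing the two counts gives the next theorem, proved in Appendix B.

**Theorem 2.3.** *For $\kappa$ and $C$ as in (1) and every $H$, there is a feedback matrix of Kronecker rank $e^{O(\Psi)}$ with $\lVert Fe_i\rVert_H^2\le C\,d_i(H)$ for all $i$. In particular, $\operatorname{loss}(F)\le C$. Its terms can be computed at cost $e^{O(\Psi)}\cdot O(m^3+n^3)$.*

The theorem extends to $H'=A_1\otimes B_1+A_2\otimes B_2$ with $A_1,B_1\succeq0$, $A_2,B_2\succ0$ and $A_1\otimes B_1\preceq\kappa\,A_2\otimes B_2$. Write $A_2\otimes B_2=Z^TZ$, where $Z$ is a Kronecker product of lower-triangular matrices. Then $H'=Z^THZ$ for a damped Hessian $H$. The feedback $Z^{-1}F\operatorname{diag}(Z)$ has the same rank and the same columnwise guarantee.

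### 2.5 Computational Complexity

**Table 1.** Worst-case loss and cost for $m\asymp n$, including factorization. The term counts in the last two rows are optimal up to the constants in the exponents.

| Feedback | Loss | Kronecker terms $r$ | Total cost |
|---|---|---|---|
| FastKron, best factors | $\Theta(\sqrt\kappa)$ | $1$ | $n^3$ |
| Exact (Lemma 2.2) | $1$ | – | $n^4$ |
| **Theorem 2.3** | any fixed $C>1$ | $\kappa^{\Theta(1/\log\log\kappa)}$ | $r^{O(1)}n^3$ |
| **Theorem 2.3** | $1+\varepsilon$, $\varepsilon\le1/\kappa$ | $e^{\Theta(\sqrt{\log\kappa\log(1/\varepsilon)})}$ | $r^{O(1)}n^3$ |

For polynomial $\kappa$ and fixed $C>1$, the cost is $n^{3+O(1/\log\log n)}$.

There is also a deterministic guarantee for every $W$. If $\operatorname{loss}(F)\le1+\varepsilon$, then (2) gives $\lVert H^{1/2}(F-L(H))\rVert_F^2\le\varepsilon\tau(H)$. Hence
$$\lVert F\Delta\rVert_H^2\le(1+\sqrt{\varepsilon mn})^2\,\tau(H)/4 .$$
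For $\kappa=n^{o(1)}$ and $\varepsilon=n^{-3}$, this is the worst-case bound of GPTQ up to a factor $1+o(1)$, at cost $n^{3+o(1)}$.

These results concern asymptotic total work. The constants are not optimized, and Algorithm 1 takes $O(mn)$ sequential steps where FastKron takes $O(m+n)$.

## 3 Lower Bounds

### 3.1 Kronecker Rank

**Theorem 3.1.** *For $\kappa$ and $C$ as in (1), there is a damped Hessian with $m=n$ for which every feedback matrix of loss at most $C$ has Kronecker rank at least $\frac14 2^{\Psi/215}$.*

The proof is in Appendix C. The matrix $B$ encodes a binary tree of resistors of depth $t$. The matrix $A$ assigns a string $z\in\{0,1\}^t$ to each of $2^t$ columns, and through $f_j$ this string makes one branch cheap at every level. The optimal feedback is an electrical flow, and the $2^t$ flows are far from every subspace of dimension $2^{t-1}$.

The two regimes correspond to two ways of storing $z$. Widely spaced eigenvalues of $B$ hold a few bits with a large effect each. Densely spaced eigenvalues hold many bits with a small effect each.

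The argument uses only the span of the diagonal blocks $F_j$. It therefore applies to any method that stores $r$ matrices of size $m\times m$ and combines them linearly for each column, whatever feedback it uses between columns. The examples are also nearly as small as the rank they force.

**Corollary 3.2.** *For infinitely many $m=n$, Kronecker rank $\Omega(n/\log n)$ is necessary in each of the following cases:*

1. *loss at most any fixed $C$, with $\kappa=n^{O(\log\log n)}$;*
2. *loss at most $1+n^{-4}$, with $\kappa=n^{O(1)}$.*

In both cases Algorithm 1 is quartic again, up to a logarithmic factor.

### 3.2 Other Representations

A matrix of high Kronecker rank might still be cheap to apply. The following reduction, proved in Appendix D, addresses this possibility at polynomial accuracy.

**Theorem 3.3.** *Let $c\ge3$. Suppose that for every constant $a$, one can compute $L(H)\Delta$ to within $n^{-a}$ in $O(n^c)$ operations, given $A,B\in\mathbb R^{n\times n}$ with $\kappa\le n^a$ and $\lVert\Delta\rVert_2\le1$. Then for every fixed $k$, a $4k$-clique in an $N$-vertex graph can be detected in $N^{c(k+1)}\log^{O(1)}N$ operations. The reduction uses only classical cubic linear algebra, in real arithmetic with square roots.*

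For $c<4$ and large $k$, this beats the exhaustive exponent $4k$. The combinatorial clique hypothesis (see Abboud et al., 2015) asserts, informally, that such a saving requires techniques like fast matrix multiplication. Under it, the quartic cost of Lemma 2.2 is essentially optimal for classical algorithms. We claim no barrier for algorithms that use fast matrix multiplication.

## A Single-Term Proof

*Proof of Proposition 2.1.* Rescale so that $H=I+\kappa A\otimes B$ with $0\preceq A,B\preceq I$. Let $\tilde H=(I+aA)\otimes(I+aB)$, where $1+a=\sqrt{1+\kappa}$. The eigenvalue ratio
$$\frac{1+\kappa\alpha\beta}{(1+a\alpha)(1+a\beta)}$$
is monotone in each variable separately. At the corners of $[0,1]^2$ it equals $1$ or $1/(1+a)$. Hence $H\preceq\tilde H\preceq\sqrt{1+\kappa}\,H$, and $\mathcal D(L(\tilde H))\le\tau(\tilde H)\le\sqrt{1+\kappa}\,\tau(H)$.

For the lower bound, let $n$ be the largest integer with $n^2+n\le\kappa$. Take $H=A\otimes B+I$ with $A=e_1e_1^T$, $m=2$, and $B=vv^T$ for $v=(n,\sqrt n)^T$. Then $H=\operatorname{diag}(I+B,I,\dots,I)$. Both pivots of $I+B$ are at most $n+1$, so $\tau(H)\le4n$.

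If $F$ has Kronecker rank one, its diagonal blocks are equal. Let $x$ be their subdiagonal entry. Then
$$\mathcal D(F)\ge n(2+x^2)+(n+\sqrt n\,x)^2+n\ge3n+n^2/2 .$$
The loss is at least $(n+6)/8\ge\sqrt\kappa/8$. ∎

## B Upper Bound Proof

For positive definite $M$, write $L=L(M)$ and $\Gamma_i=\sum_{k>i}Le_k(Le_k)^T/d_k(M)$. The map
$$\mathcal G_M(Y)=L\operatorname{diag}(d_k(M))^{-1}\operatorname{tril}(L^TY)$$
applies $\Gamma_i$ to column $i$ of $Y$ for every $i$, at cubic total cost. Here $\operatorname{tril}$ keeps the strictly lower part.

**Lemma B.1.** *If $E$ is a complex matrix with $\lVert M^{-1/2}EM^{-1/2}\rVert\le\rho$, then $\lVert\Gamma_iEx\rVert_M\le\rho\lVert x\rVert_M$. If moreover $E$ is real symmetric and $\rho<1$, then*
$$L(M-E)e_i=\sum_{k\ge0}(\Gamma_iE)^kLe_i .$$

*Proof.* The first claim holds because $M^{1/2}\Gamma_iM^{1/2}$ is an orthogonal projection. The sum $y$ satisfies $y=Le_i+\Gamma_iEy$, so it lies in $e_i+\mathcal T_i$. For $v\in\mathcal T_i$ we have $\Gamma_iMv=v$, and so $v^TMy=v^TEy$. Thus $y$ is $(M-E)$-orthogonal to $\mathcal T_i$. ∎

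*Proof of Theorem 2.3.* Rescale so that $A\preceq I$ and $B\preceq\kappa I$. Put $\beta_s=(9/8)^s-1$. The intervals $[\beta_s,\beta_{s+1})$ with $0\le s<q$ cover $[0,\kappa]$ for some $q=O(R)$. Let $\Pi_s$ be the spectral projection of $B$ for interval $s$, and define
$$U_s=\frac{(B-\beta_sI)\Pi_s}{1+\beta_s},\qquad M_s=\beta_sA+I,\qquad A_s=(1+\beta_s)A\preceq M_s .$$
For $\beta$ in interval $s$ we have $\beta A+I=M_s+uA_s$, where $u=(\beta-\beta_s)/(1+\beta_s)\in[0,\frac18)$. The construction has two integer parameters $T,\ell\ge1$.

**Feedback Between Columns.** By Lemma B.1,
$$L(\beta A+I)=\sum_{k\ge0}u^kX_{s,k},\qquad X_{s,0}=L(M_s),\qquad X_{s,k+1}=-\mathcal G_{M_s}(A_sX_{s,k}),$$
with $\lVert X_{s,k}e_j\rVert^2_{M_s}\le f_j(\beta_s)$. Truncation after degree $T$ changes column $j$ by a vector of squared $(\beta A+I)$-norm at most $\frac98(8^{-T}/7)^2f_j(\beta_s)$. The matrix
$$\mathcal X_T=\sum_s\sum_{k\le T}X_{s,k}\otimes U_s^k\Pi_s$$
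is block lower-triangular with identity diagonal blocks. Applying (2) on each eigenspace of $B$ gives
$$\lVert\mathcal X_T(e_j\otimes y)\rVert_H^2\le(1+64^{-T})\lVert y\rVert_{S_j}^2 . \tag{3}$$

We also need an expansion of $f_j$. Write $x(\beta)=L(\beta A+I)e_j$. Orthogonality to $\mathcal T_j$ gives
$$f_j(\beta)=x(\beta_s)^T(M_s+uA_s)\,x(\beta)=f_j(\beta_s)+u\,x(\beta_s)^TA_s\,x(\beta).$$
By the Cauchy–Schwarz inequality,
$$f_j(\beta)=\sum_{k\ge0}c^j_{s,k}u^k\qquad\text{with}\qquad|c^j_{s,k}|\le c^j_{s,0}=f_j(\beta_s). \tag{4}$$

**Classes of Columns.** Put $\omega=(9/8)^\ell$ and $w=\omega^2$. Since $A\preceq I$, for $\beta\le\beta'$ we have
$$\beta A+I\preceq\beta'A+I\preceq\tfrac{1+\beta'}{1+\beta}(\beta A+I). \tag{5}$$
By (2), the same inequalities hold for $f_j$.

Assign to column $j$ the sequence $a_k=\lceil\log_\omega f_j(\beta_{k\ell})\rceil$ for $0\le k<q/\ell$. It starts at $0$ and has increments in $\{0,1\}$. Columns with the same sequence form a *class*, so there are at most $2^{q/\ell}$ classes.

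For a class, put $\sigma_s=\omega^{1+a_{\lfloor s/\ell\rfloor}}$ and $S=\sum_s\sigma_s\Pi_s$. Its columns satisfy $\sigma_s/w\le f_j\le\sigma_s$ on interval $s$. Hence $S/w\preceq S_j\preceq S$.

**Feedback Within a Column.** Fix a class and a column $j$ in it. Put $\xi^j_{s,0}=\sigma_s-c^j_{s,0}$, and $\xi^j_{s,k}=-c^j_{s,k}$ for $k\ge1$. For complex $\zeta$ define
$$E(\zeta)=\sum_{s,k}\xi^j_{s,k}\,\zeta^{k+1}U_s^k\Pi_s,\qquad\text{so that }E(1)=S-S_j .$$
Both $E(\zeta)$ and $S$ are diagonal in an orthonormal eigenbasis of $B$. For $|\zeta|\le1+\frac1{3w}$ we have $|\zeta u|\le\frac14$, so (4) yields
$$\lVert S^{-1/2}E(\zeta)S^{-1/2}\rVert\le|\zeta|\max_s\frac{\sigma_s-c^j_{s,0}+c^j_{s,0}/3}{\sigma_s}\le\Big(1+\frac1{3w}\Big)\Big(1-\frac2{3w}\Big)\le1-\frac1{3w}.$$

Apply Lemma B.1 with $M=S$. The function $y(\zeta)=\sum_k(\Gamma_iE(\zeta))^kL(S)e_i$ is analytic on this disk, has $S$-norm at most $3w\sqrt{d_i(S)}$, and satisfies $y(1)=L(S_j)e_i$. Let $\tilde y$ be its Taylor polynomial of degree $T$, evaluated at $1$. Then $\tilde y\in e_i+\mathcal T_i$, and Cauchy's estimates give
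$$\lVert\tilde y-y(1)\rVert_S\le9w^2\big(1+\tfrac1{3w}\big)^{-T}\sqrt{d_i(S)} .$$
Using (2), $S_j\preceq S$ and $d_i(S)\le w\,d_i(S_j)$, we obtain
$$\lVert\tilde y\rVert_{S_j}^2\le\Big(1+81w^5\big(1+\tfrac1{3w}\big)^{-2T}\Big)d_i(S_j). \tag{6}$$

Give a multi-index $\alpha=(\alpha_{s,k})$ the weight $|\alpha|=\sum_{s,k}(k+1)\alpha_{s,k}$. Compare coefficients in $y=L(S)e_i+\Gamma_iE(\zeta)y$. This shows that $\tilde y$ is column $i$ of $\sum_{|\alpha|\le T}(\xi^j)^\alpha Y_\alpha$, where
$$Y_0=L(S),\qquad Y_\alpha=\mathcal G_S\Big(\sum_{(s,k):\,\alpha_{s,k}>0}U_s^k\Pi_s\,Y_{\alpha-e_{s,k}}\Big).$$
The $Y_\alpha$ depend only on the class. We set
$$F=\mathcal X_T\cdot\sum_{\text{classes }J}\ \sum_{|\alpha|\le T}\operatorname{diag}_j\big(\mathbf 1_{j\in J}\,(\xi^j)^\alpha\big)\otimes Y^J_\alpha .$$
This is a feedback matrix. Some $T=O(w\log(w/\varepsilon))=O(w^2b)$ makes the factors in (3) and (6) at most $1+\varepsilon/3$ each. This gives the columnwise guarantee with $C=1+\varepsilon$.

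**Counting Terms.** We use the classical generating-function bound for partitions. For every $\theta>0$, the number of $\alpha$ with $|\alpha|\le T$ is at most
$$e^{\theta T}\prod_{k\ge1}(1-e^{-\theta k})^{-q}\le\exp\Big(\theta T+\frac{q\pi^2}{6\theta}\Big).$$
Optimizing $\theta$, the rank $r$ of $F$ satisfies
$$r\le q(T+1)\,2^{q/\ell}\,e^{\pi\sqrt{2qT/3}},\qquad\text{so}\qquad\log r=O\big(R/\ell+w\sqrt{Rb}\big).$$
If $b\ge R$, take $\ell=1$ and use $\Psi\ge\sqrt{Rb}\ge R$. If $b<R$, take the least $\ell\ge1$ with $w\ge(R/b)^{1/4}$. Then $R/\ell=O(\Psi)$ and $w\sqrt{Rb}=O(R(b/R)^{1/4})=O(\Psi)$.

The recursions compute each term with $(qT)^{O(1)}$ cubic operations. Since $qT=O(\Psi^2)$, the cost bound follows.

**Large $C$.** If $2\le C\le R$, the case $\varepsilon=\frac18$ already gives $\log r=O(R/\log R)=O(\Psi)$.

If $C>R$, take the largest $\ell$ with $\omega^3\le C$, and make two replacements in Lemma 2.2. Replace each $L(S_j)$ by the matrix $L(S)$ of its class, which costs a factor $\omega^2$. Replace $L(\beta A+I)$ by $L(M_{k\ell})$ on $[\beta_{k\ell},\beta_{(k+1)\ell})$, which costs a factor $\omega$ by (5). The rank is at most $\lceil q/\ell\rceil2^{q/\ell}\le4^{q/\ell}$, and $q/\ell=O(R/\log C)=O(\Psi)$. ∎

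## C Lower Bound Proof

### C.1 Prescribing the Column Hessians

We use parameters $h,g,\Lambda$ in one of two regimes:

- **Dense:** $0<h\le1$, $g=1+e^{-10/h}$, and $\Lambda=1$.
- **Spaced:** $g\ge2$, $e^h=100g^2$, and $\Lambda\ge1$.

**Lemma C.1.** *Let $\beta_l=e^{2hl}$ for $l=1,\dots,p$. In either regime there are $\nu_1,\dots,\nu_p>0$ with the following property. For every $s\in[1/g,g]^p$ there is a positive semidefinite $A_s$ of size $p+1$ with $\lVert A_s\rVert\le4\Lambda$ and*
$$d_1(\beta_lA_s+I)=\nu_ls_l\ge\Lambda\qquad\text{for all }l.$$
*For $\beta\ge0$, all other pivots of $\beta A_s+I$ are at most $1+\beta$. In the spaced regime, $\nu_l=\Lambda e^{hl}$.*

*Proof.* For $\mu\in\mathbb R^p_{\ge0}$, let $A_s$ be the matrix of the quadratic form
$$\sum_{k=1}^p\beta_k^{-1}\big(x_k-\sqrt{\mu_ke^{hk}}\,x_0\big)^2,$$
with $x_0$ ordered first. Its norm is at most $\max\{2,\,2\lVert\mu\rVert_\infty/(e^h-1)\}$. The later pivots of $\beta A_s+I$ are $1+\beta/\beta_k$. Minimizing over each $x_k$ with $x_0=1$ gives
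$$d_1(\beta_lA_s+I)=1+\sum_k\frac{\mu_ke^{hk}\beta_l}{\beta_l+\beta_k}=1+e^{hl}(K\mu)_l,\qquad K_{l,k}=\frac{\sqrt{\beta_l\beta_k}}{\beta_l+\beta_k}=\frac1{2\cosh(h(l-k))}.$$
We therefore need a nonnegative solution of $(K\mu)_l=e^{-hl}(\nu_ls_l-1)$.

*Dense regime.* Comparison with an integral gives $\lVert K\rVert_\infty\le\frac12+\frac\pi{2h}\le\frac3h$. The inversion formula for Cauchy matrices (Schechter, 1959) states that
$$(K^{-1})_{l,k}=4a_la_kK_{l,k},\qquad a_l=\prod_{k\ne l}\frac{\beta_l+\beta_k}{\beta_l-\beta_k}=\prod_{k\ne l}\coth(h(l-k)).$$
Here $\log|a_l|\le\frac2h\int_0^\infty\log\coth x\,dx=\frac{\pi^2}{4h}$. Hence $\lVert K^{-1}\rVert_\infty\le12e^{5/h}/h$, independently of $p$.

Choose $\nu_l=1+he^{hl}(K\mathbf 1)_l$, so that $e^{-hl}\nu_l\le4$. The system becomes $K(\mu-h\mathbf 1)=v$ with $v_l=e^{-hl}\nu_l(s_l-1)$. Since $|v_l|\le4e^{-10/h}$,
$$\lVert\mu-h\mathbf 1\rVert_\infty\le48e^{-5/h}/h\le h .$$
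Thus $0\le\mu_k\le2h$, which gives $\lVert A_s\rVert\le4$ and $\nu_ls_l\ge1$.

*Spaced regime.* With $\nu_l=\Lambda e^{hl}$, the right-hand side is $\Lambda v$ for a vector $v$ with entries in $[\frac1{2g},g]$. We have $\lVert2K-I\rVert_\infty\le4/(e^h-1)$, and hence $\lVert(2K)^{-1}-I\rVert_\infty\le1/(20g^2)$. So $\mu=2\Lambda(2K)^{-1}v$ has entries in $[0,4g\Lambda]$. This gives $\lVert A_s\rVert\le2\Lambda$. Finally, $\nu_ls_l\ge\Lambda e^h/g\ge\Lambda$. ∎

### C.2 The Resistor Tree

Take the complete binary tree of depth $t\ge1$ and attach one *exit* edge below each leaf. There are $m_0=3\cdot2^t-2$ edges. A *unit flow* is a vector $\varphi\in\mathbb R^{m_0}$ that has total outflow $1$ at the root and is conserved at every other node of the tree.

The edges have $p=2t+1$ types. An edge at level $k$ that takes branch $a\in\{0,1\}$ has type $(k,a)$. The exit edges form the last type.

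For $z\in\{0,1\}^t$, define resistances $s(z)\in[1/g,g]^p$ as follows. Type $(k,a)$ is *cheap*, with resistance $1/g$, if $a=z_k$. Otherwise it is *expensive*, with resistance $g$. Exit edges have resistance $1$. Put
$$\mathcal E_z(\varphi)=\sum_es_{\operatorname{type}(e)}(z)\,\varphi_e^2,\qquad\theta=\frac{g-1}{g+1},\qquad\eta=\frac12\Big(1+\frac g{2t}\Big)\theta^{2t}.$$

**Lemma C.2.** *The minimum of $\mathcal E_z$ over unit flows is $1$. If unit flows $(\varphi_z)_z$ span a space of dimension at most $2^{t-1}$, then $\sum_z\mathcal E_z(\varphi_z)\ge2^t(1+\eta)$.*

*Proof.* Resistances $1+1/g$ and $1+g$ in parallel give resistance $1$. By induction, the network below each node has resistance $1$. The optimal flow $\varphi_z^*$ sends the fraction $g/(g+1)$ along the cheap edge at each node.

The exit values of the flows $\varphi^*_z$ therefore form the matrix
$$\Big(\tfrac1{g+1}\begin{pmatrix}g&1\\1&g\end{pmatrix}\Big)^{\otimes t},$$
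whose singular values are all at least $\theta^t$. Put $\delta_z=\varphi_z-\varphi_z^*$. The Eckart–Young theorem gives
$$\sum_z\lVert\delta_z^{\rm exit}\rVert^2\ge2^{t-1}\theta^{2t}.$$

The cheap edges partition the nodes into downward paths, each ending at a leaf. The flow $\delta_z$ is conserved at every node, including the root. Summing conservation along a path expresses its exit value as a signed sum over at most $t$ expensive edges. Each expensive edge touches two paths. Hence
$$\lVert\delta_z^{\rm exit}\rVert^2\le2t\sum_{e\text{ expensive}}\delta_{z,e}^2 .$$
By optimality of $\varphi_z^*$,
$$\mathcal E_z(\varphi_z)=1+\mathcal E_z(\delta_z)\ge1+\Big(1+\frac g{2t}\Big)\lVert\delta_z^{\rm exit}\rVert^2 .$$
Summing over $z$ finishes the proof. ∎

### C.3 The Hessian

Let $m=n=2^t(2t+2)$. Then $2m_0-1\le n\le8^t$.

**The Factor $A$.** Take $A=\bigoplus_zA_{s(z)}$ from Lemma C.1. Call the first index of each block a *head*. We write $f_z,S_z,F_z$ for the objects belonging to the head of block $z$. Thus $f_z(\beta_l)=\nu_ls_l(z)$ and $f_z(0)=1$.

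**The Factor $B$.** Let $B_0=\operatorname{diag}(\beta_{\operatorname{type}(e)})$ on $\mathbb R^{m_0}$. The rescaling $\varphi_e\mapsto\varphi_e/\sqrt{\nu_{\operatorname{type}(e)}}$ maps the unit flows to an affine space that avoids $0$. So there are an orthonormal basis $u_1,\dots,u_{m_0}$, an index $a$, and $\gamma>0$ such that this space is $\gamma^{-1/2}\mathcal A$, where
$$\mathcal A=u_a+\operatorname{span}(u_k:k>a).$$
A linear map independent of $z$ then takes each $y\in\mathcal A$ to a unit flow $\varphi$, bijectively, with
$$y^Tf_z(B_0)\,y=\gamma\,\mathcal E_z(\varphi).$$

We next mix the other basis vectors with a kernel, to keep their pivots small. Extend $B_0$ by zero to $\mathbb R^m$, and choose orthonormal kernel vectors $u'_k$ for $k\ne a$. Put $\sigma=\Lambda^{-1/4}$ and $c=\sqrt{1-\sigma^2}$. Let $B$ be the matrix of the extended operator in the following ordered orthonormal basis:

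1. an orthonormal basis of the unused part of the kernel;
2. the vectors $cu_k-\sigma u_k'$ for $k\ne a$;
3. for $k=1,\dots,m_0$ in order, the vector $\sigma u_k+cu_k'$ if $k\neq a$, and $u_a$ if $k=a$.

Let $i_*$ be the position of $u_a$. We have $\lVert A\rVert\lVert B\rVert\le4\Lambda\beta_p$, and $S_z$ represents $f_z(B_0)\oplus I$.

**The Distinguished Pivots.** The vectors in $e_{i_*}+\mathcal T_{i_*}$ are exactly
$$y+\frac c\sigma\sum_{k>a}\langle y,u_k\rangle u_k',\qquad y\in\mathcal A .$$
The squared $S_z$-norm of this vector lies between $\gamma\mathcal E_z(\varphi)$ and $\gamma\mathcal E_z(\varphi)+(\sqrt\Lambda-1)\lVert y\rVert^2$. Since $f_z(B_0)\succeq\Lambda I$, the vector $y$ of the optimal flow satisfies $1\le\lVert y\rVert^2\le\gamma/\Lambda$. Therefore
$$\gamma\ge\Lambda,\qquad d_{i_*}(S_z)\le\gamma\Big(1+\frac{\sqrt\Lambda-1}\Lambda\Big). \tag{7}$$

Now let $F$ have Kronecker rank at most $2^{t-1}$. The vectors $F_ze_{i_*}$ span a space of at most this dimension, and so do their flows. Lemma C.2 gives
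$$\sum_z\lVert F_ze_{i_*}\rVert^2_{S_z}\ge2^t\gamma(1+\eta). \tag{8}$$

**Dense Regime.** Here $\Lambda=1$, so $d_{i_*}(S_z)\le\gamma$. By Lemma 2.2, every column of $F$ contributes at least its pivot to $\mathcal D(F)$. So (8) gives
$$\mathcal D(F)-\tau(H)\ge2^t\gamma\eta\ge\theta^{2t}\ge e^{-24t/h},$$
where we used $\theta\ge e^{-10/h}/3\ge e^{-12/h}$. Also $\tau(H)\le n^2\lVert H\rVert\le64^t\cdot5e^{6ht}\le e^{6t+6ht}$. Thus
$$\lVert A\rVert\lVert B\rVert\le4e^{6ht},\qquad\operatorname{loss}(F)\ge1+e^{-24t/h-6t-6ht}. \tag{9}$$

**Spaced Regime.** Every pivot other than the $d_{i_*}(S_z)$ is at most $2\sqrt\Lambda\,\beta_p$, as the following cases show.

- In columns that are not heads, the pivots are at most $1+\beta_p$ by Lemma C.1.
- In a head column, the basis vectors of the first group have pivot at most $1$.
- From a vector of the second group, subtract $c/\sigma$ times its partner in the third group. This leaves $-u_k'/\sigma$, so the pivot is at most $\sqrt\Lambda$.
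- A vector of the third group with $k\ne a$ has squared norm at most $1+\sigma^2\lVert f_z(B_0)\rVert\le1+\sqrt\Lambda\,\beta_p$.

Together with (7), this gives
$$\tau(H)\le2^t\gamma\big(1+3\cdot64^t\beta_p/\sqrt\Lambda\big).$$
Choose $\sqrt\Lambda=24\cdot576^t\beta_p$. The bracket becomes $1+\xi$ with $\xi=9^{-t}/8$. Since $\theta\ge\frac13$, we have $\xi\le\min\{\eta/4,1/72\}$. By (8) and Lemma 2.2, the loss is at least $(1+\eta)/(1+\xi)>1+\eta/2$.

Finally, $\beta_p\le(10g)^{12t}$, $4\cdot576^{2t+1}\le20^{7t}$, and $\theta\ge e^{-2/(g-1)}$. Hence
$$\lVert A\rVert\lVert B\rVert\le(10g)^{43t},\qquad\operatorname{loss}(F)>1+\frac\eta2\ge1+\frac14\Big(1+\frac g{2t}\Big)e^{-4t/(g-1)}. \tag{10}$$

### C.4 Choice of Parameters

*Proof of Theorem 3.1.* In each case we choose $t\ge\lfloor\Psi/215\rfloor$ and show that rank at most $2^{t-1}$ forces loss greater than $C$. If $t=0$, the claimed rank bound is below $1$ and there is nothing to prove.

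*Case $C=1+\varepsilon$ with $b\ge R$.* Use (9) with $t=\lfloor\sqrt{Rb}/100\rfloor$ and $h=\min\{1,R/(100t)\}$. Then $4e^{6ht}\le4\kappa^{0.06}\le\kappa$. Each of $t/h$, $t$ and $ht$ is at most $b/100$. The loss is therefore at least $1+e^{-0.36b}>1+\varepsilon$. The bound on $t$ follows from $\Psi\le\sqrt{Rb}/\log2$.

In the other two cases, use (10) with $t=\lfloor R/(43\log(10g))\rfloor$. Then $\lVert A\rVert\lVert B\rVert\le\kappa$ and $t\le R/128$.

*Case $C=1+\varepsilon$ with $b<R$.* Take $g=1+R/b$. The loss exceeds $1+\frac14e^{-b/32}$, which is at least $1+\varepsilon$ because $b\ge\log8$. The bound on $t$ follows from $\log(10g)\le5\log(1+\sqrt{R/b})$.

*Case $C\ge2$.* Take $g=CR$. The loss exceeds $16Ce^{-1/32}>C$. The bound on $t$ follows from $\log(10g)\le3\log(CR)$. ∎

*Proof of Corollary 3.2.* The examples have $2^{t-1}=\Theta(n/\log n)$. For the first claim, assume $C\ge2$ and take $g=16Ct$ in (10). For the second, take $g=2$, so that $\eta/2\ge9^{-t}/4\ge n^{-4}$. ∎

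## D Reduction Proof

*Proof of Theorem 3.3.* We may assume $N=2^\ell$. Put $t=k\ell$, and identify $z\in\{0,1\}^t$ with a $k$-tuple of vertices. Below, "poly" means $N^{O(1)}$, with a constant depending on $k$.

**A Matrix Product.** We group vertices into tuples as in Nešetřil and Poljak (1985). For $k$-tuples $u,v$, let $E_{u,v}=1$ if they together form a $2k$-clique, and $E_{u,v}=0$ otherwise. Let the diagonal 0/1 matrix $D_z$ mark the tuples that are completely adjacent to $z$. A $4k$-clique exists exactly when $(D_zE)^3$ has a nonzero diagonal entry for some $k$-clique $z$.

Append an $\ell$-bit register to each tuple, giving $N^{k+1}$ states. For each vertex of $z$, do the following:

1. Add its bits to the register modulo 2, using one permutation matrix per bit.
2. Apply the diagonal 0/1 matrix that tests whether the register names a vertex adjacent to the whole tuple.
3. Undo the additions.

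On states with zero register, this acts as $D_z$. So $(D_zE)^3$ is a principal block of a product of $O(t)$ matrices, each depending on at most one bit of $z$.

Scale each factor by $1/16$, scale the copies of $E\otimes I$ by a further $N^{-k}$, and append a last factor $\delta I$ with $\delta\le1/16$. We obtain matrices $X_1(z),\dots,X_d(z)$ of norm at most $1/16$, with $X_d\cdots X_1=\delta P(z)$. Each relevant diagonal entry of $P(z)$ is either $0$ or at least $1/\text{poly}$.

**From the Product to Feedback.** Let $S(z)$ be the matrix of the quadratic form
$$\lVert x_0\rVert^2+\sum_{i=1}^d\lVert x_i-X_i(z)x_{i-1}\rVert^2 .$$
Then $S(z)\succeq(15/16)^2I$ and $\lVert S(z)-I\rVert<1/7$.

The inverse of $S(z)$ is the covariance of the chain $x_0=\xi_0$, $x_i=X_ix_{i-1}+\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors. On $(x_0,x_d)$ this covariance is $I+Y$. Here $\lVert Y\rVert=O(\delta)$, and the $(x_d,x_0)$ block of $Y$ is $\delta P(z)$.

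Order the coordinates so that the pairs $(x_{0,i},x_{d,i})$ come first, by increasing $i$. The leading block of $L(S(z))$ is the LDL factor of $I+Y$. By the Schur complement formula, its entries below the diagonal equal those of $Y$ up to $O(\delta^2)$. Let $y$ be the indicator vector of the $x_0$ coordinates. Coordinate $x_{d,i}$ of $L(S(z))y$ is then
$$\delta\sum_{i'\le i}P(z)_{i,i'}+O(\delta^2N^{k+1}).$$
Reversing the order within each pair changes the sum to $i'<i$. For sufficiently small $\delta=1/\text{poly}$, the difference of the two results decides whether $P(z)_{i,i}=0$. It therefore suffices to compute $L(S(z))y$ for all $z$ and both orders, to accuracy $1/\text{poly}$.

**From Feedback to a Damped Hessian.** Write $S(z)=S_*+\sum_{j=1}^t(-1)^{z_j}E_j$. Then $S_*\succeq(15/16)^2I$ and $\lVert E_j\rVert\le1/7$.

Let $\Pi_j$ project onto the blocks $x_{i-1},x_i$ for which $X_i$ reads bit $j$. Then $E_j=\Pi_jE_j\Pi_j$ and $\sum_j\Pi_j\preceq2I$. We have
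$$S(z)=\Big(S_*-\frac27\sum_j\Pi_j\Big)+\sum_j\sum_\pm\Big(1\pm\frac{(-1)^{z_j}}2\Big)\Big(\frac{\Pi_j}7\pm E_j\Big).$$
All matrices in parentheses are positive semidefinite. Their Cholesky factorizations give $S(z)=\sum_{l=1}^ps_l(z)\,G_l^TG_l$, with $p=2t+1$ and $s(z)\in[\frac12,2]^p$.

Take $A=\bigoplus_zA_{s(z)}$ from Lemma C.1 with $g=2$ and $\Lambda=1$. Stack the matrices $\nu_l^{-1/2}G_l$ into a matrix $J$, and put $B_0=\bigoplus_l\beta_lI$. Then $J^Tf_z(B_0)J=S(z)$.

Factor $J=QZ$, where $Q$ has orthonormal columns and $Z$ is lower-triangular. Since $\sum_lG_l^TG_l=S_*$ and $1\le\nu_l\le\text{poly}$, both $Z$ and $Z^{-1}$ have norm at most poly. Let $B$ be $B_0$ written in an orthonormal basis that ends with the columns of $Q$.

The trailing block of $f_z(B)$ is $Z^{-T}S(z)Z^{-1}$. The trailing block of $L(f_z(B))$ is therefore $Z\,L(S(z))\operatorname{diag}(Z)^{-1}$. Let $\Delta$ equal $\operatorname{diag}(Z)y$ on the trailing part of every head column, and zero elsewhere. The heads lie in different blocks of $A$. By Lemma 2.2, $L(H)\Delta$ thus contains $Z\,L(S(z))y$ for every $z$.

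Normalize $\Delta$, and pad $A$ and $B$ with zeros to a common size $n=N^{k+1}\log^{O(1)}N$. We have $\kappa\le4\beta_p=\text{poly}$, and the required accuracy is $1/\text{poly}$. Constructing the instance and decoding the answer cost $O(n^3)$. Two calls to the assumed algorithm now decide whether a $4k$-clique exists. ∎
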